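# A Threshold for Information Acquisition from Redundant Sources of Unknown Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite corpus is spread over sources that overlap in unknown ways. A retrieval process may read a fraction $r$ of the data, choosing adaptively the source from which it draws the next random item without replacement. How close can it come to a reader who sees everything in advance? We study the worst case over corpora with at least $s$ times as many distinct pieces of information as sources, where $s\to\infty$ and $1/r\ge2$ is an integer of size $s^{o(1)}$. The answer is governed by $\kappa=r\ln s$. If $\kappa\to0$, the best attainable fraction of the informed reader's unique recall tends to $1-1/e$, even with unlimited computation. If $\kappa\to\infty$, it is $1-(2+o(1))(1-r)\ln\kappa/\kappa$. More generally, take any objective that gives nonincreasing weights to finitely many redundancy layers. The optimal fraction tends to 1 if and only if $\kappa\to\infty$. For $\kappa\to0$ it tends to the Poisson ratio of the objective, which is also the known NP-hardness threshold of the corresponding offline covering problem. For $k$-recall with $k\ge2$, on corpora whose optimum is comparable to that for unique recall, the limiting fraction jumps from 0 to 1.

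## 1 Introduction

Can we learn 80% of the information in a corpus by reading 20% of its data? Gatterbauer [10] showed that under a Zipf redundancy distribution, a uniform sample without replacement yields at most about 40%. He left open what more elaborate retrieval processes can achieve.

The choice of sources can matter a great deal. Suppose that five sources each hold one copy of every piece of information. A uniform 20% sample finds about $1-0.8^5\approx67\%$ of the information, while reading one source to its end finds all of it. A real retrieval process, however, does not know how its sources overlap or repeat themselves. It must find out by reading, and what it reads for this purpose counts against its budget.

In this paper, we determine the worst-case cost of this ignorance for large corpora. We keep three features of the model in [10]: items are drawn without replacement, duplicates are recognized, and the data set is large. We replace uniform sampling by an arbitrary adaptive choice among sources, each of which presents its items in random order. We assume nothing about the redundancy distribution or the overlaps.

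**Main contributions.** Let the corpus have at least $s$ distinct pieces of information per source on average. Let $1/r\ge2$ be an integer of size $s^{o(1)}$, and let $s\to\infty$.

1. For objectives with nonincreasing weights on finitely many redundancy layers, the cost of ignorance vanishes exactly when $r\ln s\to\infty$.
2. When $r\ln s\to0$, we find the exact limiting ratio for each of these objectives. It equals the best ratio achievable in polynomial time, unless P = NP, for the corresponding covering problem with *known* sets [2,7]. Our bound uses no complexity assumption.
3. When $r\ln s\to\infty$, we find the order of the loss for all these objectives, and its leading constant for equal weights. For unique recall at $r=20\%$, the relative loss is $(8+o(1))\ln\ln s/\ln s$.
4. For information that must be confirmed $k\ge2$ times, we prove a zero-one law at the same threshold. It applies to corpora whose optimum is at least $1/(4k)$ times that for unique recall.

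Complete proofs are in the appendix.

## 2 Basic notions

A *corpus* consists of $m$ nonempty *sources*. Source $j$ holds $a_j$ data items, of which $\rho_{ij}$ are copies of the piece of information $i$. There are $a=\sum_ja_j$ items and $a_u$ distinct pieces. The corpus is *admissible* if $a_u\ge sm$.

Each source presents its items in an independent, uniformly random order. A *retrieval process* knows $r$, $s$ and the sizes $a_j$. In each step it selects a source and reads that source's next item. It may be adaptive and randomized, and it reads at most $ra$ items. We do not limit its computation.

**Redundancy layers.** Following [10], let $b_{uk}$ be the number of pieces read at least $k$ times. Fix weights $w_1,\dots,w_K\ge0$ with $w_K>0$. The *utility* of a sample is

$$U=\sum_{k=1}^K w_kb_{uk}.$$

A piece read $n$ times thus contributes $\varphi(n)=\sum_{k\le\min(n,K)}w_k$. Up to normalization, $U=b_{u1}$ is *unique recall* and $U=b_{uk}$ is *$k$-recall*. We call the weights *concave* if $w_1\ge\dots\ge w_K$. Their *Poisson ratio* [2] is then

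$$\pi_w=\min_{n\ge1}\frac{\mathbf E\,\varphi(\mathrm{Poi}(n))}{\varphi(n)}<1 ,$$

where the minimum over integers is attained at some $n\le K$.

**The informed reader.** This reader sees all sources and their orders. It picks initial segments of total length at most $ra$ that maximize $U$. We write $\mathrm{OPT}$ for its expected utility, and $\mathrm{OPT}_1$ for the same quantity when $U=b_{u1}$. For concave weights, define

$$Q_w(r,s)=\sup_{\text{process}}\ \inf_{\text{admissible corpus}}\ \frac{\mathbf E\,U}{\mathrm{OPT}} .$$

**Standing assumptions.** Throughout, the weights are fixed, $s\to\infty$, and $r=r(s)$ satisfies

$$1/r\in\{2,3,\dots\},\qquad \ln(1/r)=o(\ln s).$$

We put $\kappa=r\ln s$. Only the impossibility results use that $1/r$ is an integer. All error terms are uniform over admissible corpora.

**Plans.** Give each item an independent *clock* $u$, uniform on $[0,1]$, and order each source by clocks. A process can simulate these clocks by drawing $a_j$ uniform numbers and assigning them in sorted order to the positions of source $j$.

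A *plan* $x\in[0,1]^m$ selects the items of source $j$ with $u\le x_j$. Its *cost* is $|x|=\sum_ja_jx_j/a$. A scalar stands for a constant plan. Let $Y_i(x)$ be the number of selected copies of piece $i$.

We also attach to each item a rate-one Poisson process whose first arrival is at $-\ln(1-u)\ge u$. Let $Z_i(x)$ count the arrivals of all copies of $i$, up to time $x_j$ for copies in source $j$. This count is Poisson with mean $\lambda_i(x)=\sum_j\rho_{ij}x_j$. A process that has read the plan $x$ can compute it. Define

$$F(x)=\sum_i\mathbf E\,\varphi(Y_i(x)),\qquad R(x)=\sum_i\mathbf E\,\varphi(Z_i(x)).$$

Let $F^*$ and $R^*$ be their maxima over $|x|\le r$. For unique recall we write $F_1$ and $F_1^*$.

**Lemma 1 (Plans).** *$F$ and $R$ are nondecreasing in each coordinate. Moreover:*

*(i) For $\theta\in[0,1]$, $F(\theta x)\ge\theta^KF(x)$. For concave weights, $F(\theta x)\ge\theta F(x)$. Also $F^*\ge w_1F_1^*$ and $F_1^*\ge ra_u$.*

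*(ii) For concave weights, $R$ is concave and $\pi_wF\le R\le F$.*

*(iii) On admissible corpora, $|\mathrm{OPT}-F^*|\le s^{-1/2+o(1)}a_u$.*

The function $F$ need not be concave, as the example with five identical sources shows. This effect of sampling without replacement is what our impossibility results exploit.

## 3 The threshold

**Theorem 1 (Concave weights).** *Under the standing assumptions, let the weights be concave.*

*(a) Always $Q_w(r,s)\ge\pi_w-o(1)$. If $\kappa\to0$, then $\boxed{Q_w(r,s)\to\pi_w}$.*

*(b) If $\kappa$ stays bounded, then $\limsup Q_w(r,s)<1$.*

*(c) If $\kappa\to\infty$, then*

$$(2-o(1))\,\frac{Kw_K}{\varphi(K)}\,(1-r)\frac{\ln\kappa}{\kappa}\ \le\ 1-Q_w(r,s)\ \le\ (2+o(1))\,(1-r)\frac{\ln\kappa}{\kappa}.$$

The theorem combines Propositions 1–4 below. For equal weights, the two sides of (c) agree, and $\pi_w=1-K^Ke^{-K}/K!$. Unique recall is the case $K=1$, with $\pi_w=1-1/e$.

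In particular, suppose that the informed reader can learn 80% of the information from 20% of the data. Then a process that starts with no knowledge of the contents learns $80\%-o(1)$.

**Rule of thumb ($1/\ln s$ rule).** *In the limit above and in the worst case, not knowing the sources costs almost none of the attainable unique recall when $r\gg1/\ln s$. It costs about 37% of it when $r\ll1/\ln s$.*

## 4 Retrieval by extrapolation

Both of our processes estimate the value of a plan $x$ by reading only the smaller plan $tx$. They use a Laguerre form of the smoothed Good–Toulmin estimator [11,13].

**Lemma 2 (Extrapolation).** *For $T\ge1$ and $0<t\le1$, there is a function $g:\mathbb N_0\to\mathbb R$ with $g(0)=0$, $|g|\le Ce^{T/(2t)}$, and*

$$|\mathbf E\,g(\mathrm{Bin}(n,t))-\varphi(n)|\le\beta(T):=CT^{K-1}e^{-T/2}\qquad(n\ge1).$$

*The constant $C$ depends only on the weights.*

Above the threshold, we can afford to skim every source deeply enough to evaluate all plans at once.

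**Proposition 1 (Skimming).** *Let $\kappa\to\infty$. For arbitrary weights, some process achieves $\mathbf E\,U\ge\mathrm{OPT}-o(\mathrm{OPT}_1)$ on all admissible corpora. For concave weights, it achieves*

$$\mathbf E\,U\ge\Big(1-(2+o(1))(1-r)\frac{\ln\kappa}{\kappa}\Big)\mathrm{OPT}.$$

Below the threshold, such a skim exceeds the budget. We instead maximize the concave function $R$ by small steps of Frank–Wolfe type [8]. Successive evaluations share most of their data, so the reading cost is controlled by the total distance moved.

**Proposition 2 (Local steps).** *For concave weights and any behavior of $\kappa$, some process achieves $\mathbf E\,U\ge(\pi_w-o(1))\,\mathrm{OPT}$ on all admissible corpora.*

## 5 Sources that cannot be told apart

We identify a sequence $(f_n)_{n\ge0}$ with its generating function, and put $\|f\|=\sum_n(1+n)|f_n|$. Sampling at rate $t$ turns a distribution $P$ of multiplicities into

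$$P^t(z)=P(1-t+tz).$$

This is the evolution of redundancy studied in [10]. After an arbitrarily small change, any two distributions with the same mean have exponentially close early evolutions.

**Lemma 3 (Disguise).** *Let $V_0,V_1$ be distributions on $\mathbb N_0$ with the same finite mean, and let $\varepsilon>0$. There are distributions $P,P'$ and constants $T,C>0$ such that $\|P-V_0\|\le\varepsilon$, $\|P'-V_1\|\le\varepsilon$, and*

$$\chi^2(P'^t\,\|\,P^t)\le Ct^{-3/2}e^{-T/t}\qquad(0<t\le1/2).$$

We use this to hide one source with almost constant multiplicities among sources with almost Poisson multiplicities. Recognizing it requires reading a fraction of order $1/\ln s$ of it. Below the threshold, only a vanishing share of the sources can be examined that deeply.

**Proposition 3 (A hidden source).** *For concave weights and $\kappa\to0$, $\limsup Q_w(r,s)\le\pi_w$.*

Our second construction has nearly identical sources, one of which may be slightly better. A process must either risk missing that source or spend part of its budget on the others.

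**Proposition 4 (Mirrors).** *For concave weights, Theorem 1(b) and the left inequality of Theorem 1(c) hold.*

## 6 K-recall

Suppose that we believe a piece of information only after seeing it $k\ge2$ times. The weights are then not concave, and no constant ratio survives below the threshold. We restrict attention to corpora in which confirmable information is plentiful.

**Theorem 2 (Zero-one law).** *Under the standing assumptions, fix $k\ge2$ and let $U=b_{uk}$. Consider the best ratio $\mathbf E\,U/\mathrm{OPT}$ that a process can guarantee on all admissible corpora with $\mathrm{OPT}\ge\mathrm{OPT}_1/(4k)$. This ratio tends to 1 if $\kappa\to\infty$, and to 0 if $\kappa\to0$.*

## 7 Related Work

Unique recall, $k$-recall and the analysis by layers come from Gatterbauer [10], who treats uniform sampling. Source selection in data integration was studied by Dong et al. [5]. Fu [9] considers maximum coverage with access to random elements and membership queries. In our model, the reads spent on learning and on acquisition come from one budget.

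The closest sequential model is that of Bubeck, Ernst and Garivier [4]. Their sources produce independent draws, and their guarantees assume that no interesting item occurs in two sources. Our sources are finite and may overlap arbitrarily. Raghunathan, Valiant and Zou [16] extrapolate the number of new items across several overlapping populations, with accuracy independent of the number of populations. They apply this to budget allocation in experiments. Proposition 1 follows the same idea of estimating and then allocating, and it attains the optimal constant.

The scale $1/\ln s$ is familiar from estimation of the unseen [6,12,13,15,18,19]. Those results concern the accuracy of an estimate from a given sample. They do not determine what an adaptive process can acquire. Our estimator comes from that literature. So does the use of $\exp(-c\frac{1+z}{1-z})$ to construct indistinguishable distributions, which we take from Polyanskiy, Suresh and Wu [14] and Jana, Polyanskiy and Wu [12].

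For offline coverage with known sets, Feige [7] proved that $1-1/e$ is the best ratio achievable in polynomial time unless P = NP. Barman et al. [3] treated multi-coverage. Barman, Fawzi and Fermé [2] identified the Poisson ratio as the threshold for concave utilities of sublinear growth. Lemma 1(ii) is their convex-order argument, and the contrast between an exact cover and a random-like cover comes from this line of work. To our knowledge, it is new that the same constants are the exact statistical limits of adaptive retrieval.

## 8 Discussion and Outlook

For large finite corpora, the quantity $r\ln s$ decides whether a retrieval process can learn enough about its sources to match an informed reader. When it tends to zero, the worst-case loss for concave weights is exactly the worst-case gap between sampling without replacement and its Poisson relaxation.

The results are asymptotic, and the convergence is slow. Our processes search exhaustively, and we do not claim that they are efficient. The hard corpora contain duplicates within sources, including one highly redundant piece that equalizes the source sizes. Two quantities remain undetermined: the limiting ratio when $\kappa$ tends to a positive constant, and the constant in Theorem 1(c) for unequal weights.

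## A Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ a,\ a_u$ | numbers of sources, data items and distinct pieces |
| $r,\ s,\ \kappa$ | budget fraction, lower bound on $a_u/m$, and $r\ln s$ |
| $F,\ R$ | expected utility of a plan, and its Poisson relaxation |
| grid plan | a plan whose coordinates are multiples of $1/\lceil s\rceil$ |
| $\overline{x}$ | the plan $x$ rounded up to the grid |
| $x\vee y$ | coordinatewise maximum |
| $\mathbf e_j$ | the plan that reads exactly source $j$ |
| $\sigma$ | $2\sqrt{\ln s/s}$, which exceeds the grid width |

Inequalities below are asserted for sufficiently large $s$.

## B Details Section 2 (plans)

**Lemma 4 (Uniform concentration).** *For each grid plan, let a sum of $n\ge sm$ independent variables be given, each confined to an interval of length $M$. With probability at least $1-s^{-2}$, all these sums are within $\sigma Mn$ of their means.*

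*Proof.* Hoeffding's inequality bounds each failure probability by $2e^{-2n\sigma^2}\le2s^{-8m}$. There are at most $(s+2)^m$ grid plans. □

Apply this to the items and to the pieces of an admissible corpus. With probability at least $1-2s^{-2}$, both of the following hold:

$$\text{every plan }x\text{ selects between }(|x|-2\sigma)a\text{ and }(|x|+2\sigma)a\text{ items};\tag{1}$$

$$\text{every grid plan }x\text{ has utility within }\varphi(K)\sigma a_u\text{ of }F(x).\tag{2}$$

To obtain (1) for plans off the grid, round down and up.

*Proof (Lemma 1).* Monotonicity is clear.

(i) Given $Y_i(x)=n$, the count $Y_i(\theta x)$ is $\mathrm{Bin}(n,\theta)$. For $k\le n$, it is at least $k$ with probability at least $\theta^k$. For concave weights, use instead $\varphi(l)\ge l\varphi(n)/n$ for $l\le n$. Next, $\varphi(n)\ge w_1$ for $n\ge1$. Finally, the constant plan $r$ finds each piece with probability at least $r$.

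(ii) Let $\Phi(\lambda)=\mathbf E\,\varphi(\mathrm{Poi}(\lambda))$. Its second derivative is the expected second difference of $\varphi$, which is nonpositive. Hence $R(x)=\sum_i\Phi(\lambda_i(x))$ is concave.

Every concave $f$ on $\mathbb N_0$ satisfies $f(n)\le f(0)+n(f(1)-f(0))$. Therefore $\mathbf Ef(\mathrm{Poi}(p))\le\mathbf Ef(\mathrm{Bernoulli}(p))$. Replacing the Bernoulli summands of $Y_i(x)$ one at a time gives $R\le F$.

Now extend $\varphi$ linearly between integers. The function $\Phi-\pi_w\varphi$ is nonnegative at integers and concave between consecutive integers, so it is nonnegative everywhere. Jensen's inequality gives

$$\pi_w\mathbf E\,\varphi(Y_i(x))\le\pi_w\varphi(\lambda_i(x))\le\Phi(\lambda_i(x)).$$

(iii) Any feasible choice of initial segments is selected by some plan $x$. By (1), $|\overline x|\le r+3\sigma$. By (2) and (i), its utility is at most

$$(1+3\sigma/r)^KF^*+\varphi(K)\sigma a_u .$$

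Conversely, let $x^*$ attain $F^*$. The plan $(1-2\sigma/r)x^*$ is feasible under (1), and has expected utility at least $(1-2\sigma/r)^KF^*$. All utilities are at most $\varphi(K)a_u$. Hence $|\mathrm{OPT}-F^*|=O(\sigma a_u/r)$. □

## C Details Section 4 (retrieval by extrapolation)

### C.1 Proof of Lemma 2

The Laguerre polynomials $L_n(\xi)=\sum_l\binom nl(-\xi)^l/l!$ are orthonormal for $e^{-\xi}d\xi$ on $[0,\infty)$. They satisfy $|L_n(\xi)|\le e^{\xi/2}$ there [17, §5.1 and (7.21.3)]. For $X\sim\mathrm{Bin}(n,t)$ we have $\mathbf E\binom Xl=\binom nlt^l$, and so $\mathbf E\,L_X(\xi/t)=L_n(\xi)$.

Put $p=\sum_kw_k\sum_{l<k}L_l$, a polynomial of degree $K-1$. Orthonormality gives

$$\varphi(n)=\int_0^\infty(1-L_n(\xi))\,p(\xi)e^{-\xi}\,d\xi .$$

Define

$$g(n)=\int_0^T(1-L_n(\xi/t))\,p(\xi)e^{-\xi}\,d\xi .$$

Then $g(0)=0$ and $|g|\le2e^{T/(2t)}\int_0^\infty|p|e^{-\xi}d\xi$. The bias is at most $2\int_T^\infty|p|e^{-\xi/2}d\xi\le CT^{K-1}e^{-T/2}$. □

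Define the estimates

$$\hat F(x)=\sum_ig(Y_i(tx)),\qquad \hat R(x)=\sum_ig(Z_i(tx)).$$

Since $g(0)=0$, both can be computed after reading the plan $tx$. Given $Y_i(x)$, the count $Y_i(tx)$ is $\mathrm{Bin}(Y_i(x),t)$, and the same holds for $Z_i$. By Lemmas 2 and 4, with probability at least $1-2s^{-2}$, all grid plans satisfy

$$|\hat F(x)-F(x)|\le\beta(T)F_1(x)+2C\sigma e^{T/(2t)}a_u,\tag{3}$$

$$|\hat R(x)-R(x)|\le\big(\beta(T)+2C\sigma e^{T/(2t)}\big)a_u.\tag{4}$$

These bounds hold simultaneously, so they also apply to adaptively chosen plans. Both processes below stop if their budget runs out. We analyze them on the event that (1)–(4) hold. Its complement affects the expected utility by $O(s^{-2}a_u)$.

### C.2 Proof of Proposition 1

Set

$$T=2\ln\kappa+2K\ln\ln\kappa,\qquad t=\big(1+(\ln s)^{-1/2}\big)\frac{T}{\ln s}.$$

Then $\beta(T)=o(1/\kappa)$ and $t/r=(2+o(1))\ln\kappa/\kappa\to0$. Since $r/\kappa=1/\ln s$, we also have

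$$\sigma e^{T/(2t)}\le2\sqrt{\ln s}\;e^{-\sqrt{\ln s}/4}=o(r/\kappa).$$

As $F_1^*\ge ra_u$, the error in (3) is $o(F_1^*/\kappa)$ whenever $|x|\le r$.

The process first reads the constant plan $t$. Among the grid plans with $|x\vee t|\le r-2\sigma$, it chooses a maximizer $\hat x$ of $\hat F$. It then reads $\hat x\vee t$. By (1), it stays within budget.

Let $x^*$ attain $F^*$, and put

$$\theta=1-\frac{t(1-r)}r-\frac{3\sigma}r\ \ge\ t .$$

For $z\in[0,1]$, convexity gives $\max(\theta z,t)\le t+(\theta-t)z$. Therefore

$$|(\theta x^*)\vee t|\le t+(\theta-t)r=r-3\sigma ,$$

and $\overline{\theta x^*}$ is one of the candidates. By (2) and (3), the process obtains utility at least $F(\theta x^*)-o(F_1^*/\kappa)$. Both claims now follow from Lemma 1(i) and (iii). □

### C.3 Proof of Proposition 2

Set

$$T=\sqrt{\ln s\cdot\ln(1/r)},\qquad t=\frac{2T}{\ln s},\qquad L=t^{-1/2},\qquad J=\lceil L/r\rceil .$$

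The standing assumptions give $t\to0$ and $T/\ln(1/r)\to\infty$. Also $e^{T/(2t)}=s^{1/4}$. Thus the error in (4) is $\zeta a_u$ with $\zeta=o(r^2)$.

**The process.** Start with $x^0=0$. For $n=0,\dots,J-1$, read the plan $t\min(1,x^n+2r)$. Then let $x^{n+1}$ maximize $\hat R$ among the plans

$$\overline{(1-r)x^n+rv},\qquad v\in[0,1]^m,\quad |v|\le r .$$

Each candidate is at most $\min(1,x^n+2r)$ in every coordinate, so its estimate is available. At the end, read $\overline{\theta x^J}$, where $\theta=1-6\sqrt t$.

**Cost.** From $|x^{n+1}|\le(1-r)|x^n|+r^2+\sigma$ we obtain $|x^n|\le r+\sigma/r$. The positive part of $x^{n+1}-x^n$ has cost at most $r^2+\sigma$. Hence

$$|x^0\vee\dots\vee x^J|\le J(r^2+\sigma)\le3Lr .$$

Everything read during the $J$ steps is therefore contained in one plan of cost at most $t(3L+2)r\le5\sqrt t\,r$. Including the final plan, the cost is at most

$$5\sqrt t\,r+\theta(r+\sigma/r)+\sigma\le r-2\sigma ,$$

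because $\sqrt t\,r=s^{-o(1)}$. By (1), the budget suffices.

**Value.** Compare with the candidate in which $v$ attains $R^*$. Concavity, monotonicity and (4) give

$$R(x^{n+1})\ge(1-r)R(x^n)+rR^*-2\zeta a_u .$$

Iterating, and using $R^*\ge\pi_wF^*\ge\pi_ww_1ra_u$, we get

$$R(x^J)\ge(1-e^{-L})R^*-2\zeta a_u/r=(1-o(1))R^* .$$

By Lemma 1, $F(\theta x^J)\ge\theta R(x^J)\ge(\pi_w-o(1))F^*$. Now apply (2) and Lemma 1(iii). □

## D Details Section 5 (indistinguishable sources)

### D.1 Perturbations that sampling hides

For $T>0$, let

$$S_T(z)=\exp\Big(-\frac T2\,\frac{1+z}{1-z}\Big),\qquad G(z)=z+\tfrac23(1-z)^{3/2}.$$

The series $G$ is a probability distribution with mean 1. Its coefficients are $G_0=2/3$, $G_1=0$, and $G_n\asymp n^{-5/2}$ for $n\ge2$. Its part on $n\ge2$ keeps its shape under sampling [1], in analogy with the invariant family of [10]:

$$G^t(z)=1-t+tz+\tfrac23t^{3/2}(1-z)^{3/2}.$$

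In particular, there is an absolute constant $c_0>0$ with

$$G^t_n\ge c_0t^{3/2}(1+n)^{-4}\qquad(n\ge0,\ 0<t\le1/2).\tag{5}$$

**Lemma 5 (Perturbation).** *Let $h$ be a real polynomial divisible by $(1-z)^4$, and let $\delta=hS_T$. There is a constant $C_h\ge1$ such that:*

*(i) $\sum_n\delta_n=0$ and $\|\delta\|\le C_h(1+T)^2$. Moreover, $\|\delta-h\|\to0$ as $T\to0$.*

*(ii) Let $P,P'$ be distributions with $P'-P=c\delta$, where $|c|\le1$. If $P\ge\varepsilon G$ coefficientwise, then for $0<t\le1/2$,*

$$\chi^2(P'^t\,\|\,P^t)\le C_h\,\varepsilon^{-1}(1+T)^4\,t^{-3/2}e^{-T(1-t)/t}.$$

*Proof.* For $f$ analytic in the unit disk, the Cauchy–Schwarz inequality and Parseval's identity give absolute constants with

$$\|f\|^2\le C_1\sum_n(1+n)^4|f_n|^2\le C_2\sum_{l=0}^2\|f^{(l)}\|_{H^2}^2 .\tag{6}$$

We have $S_T'=-TS_T/(1-z)^2$, and $(1-z)^4$ divides $h$. So for $l\le2$, the derivative $\delta^{(l)}$ is $S_T$ times a polynomial in $z$ and $T$. That polynomial has degree at most 2 in $T$, and it equals $h^{(l)}$ at $T=0$.

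Since $|S_T|\le1$ in the disk, (6) gives the bound on $\|\delta\|$. As $T\to0$, we have $S_T\to1$ boundedly on the unit circle outside $z=1$. Dominated convergence and (6) give $\|\delta-h\|\to0$. Letting $z\uparrow1$ gives $\sum_n\delta_n=0$. This proves (i).

For (ii), let $|z|<1$ and $z'=1-t+tz$. Then

$$\operatorname{Re}\frac{1+z'}{1-z'}=\operatorname{Re}\frac{2}{t(1-z)}-1\ge\frac{1-t}t .$$

Thus $f(z)=\delta(1-t+tz)$ and its first two derivatives are $O_h\big((1+T)^2e^{-T(1-t)/(2t)}\big)$ in the disk. Since $P^t\ge\varepsilon G^t$, inequality (5) gives

$$\chi^2(P'^t\,\|\,P^t)=\sum_n\frac{c^2f_n^2}{P^t_n}\le\frac{1}{c_0\varepsilon t^{3/2}}\sum_n(1+n)^4f_n^2 .$$

Apply (6). □

*Proof (Lemma 3).* We first show that $V_1-V_0$ lies in the $\|\cdot\|$-closure of the polynomials divisible by $(1-z)^4$. A continuous linear functional is given by a sequence of at most linear growth. If it annihilates every $z^n(1-z)^4$, its fourth differences vanish. The sequence is then a polynomial in $n$, and by its growth it is affine. It therefore annihilates $V_1-V_0$, because the two distributions have equal mass and equal mean. The Hahn–Banach theorem gives the claim.

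Fix $\varepsilon'>0$. By the claim and Lemma 5(i), choose $h$ and then $T>0$ so that $f=hS_T-(V_1-V_0)$ has $\|f\|\le\varepsilon'$. The positive and negative parts $f^+$ and $f^-$ have equal mass. Put

$$P=\frac{V_0+f^-+\varepsilon'G}{D},\qquad P'=\frac{V_1+f^++\varepsilon'G}{D},\qquad D=1+\varepsilon'+\sum_nf_n^- .$$

These are distributions with $P'-P=hS_T/D$ and $P\ge\varepsilon'G/D$. For small $\varepsilon'$, they are within $\varepsilon$ of $V_0$ and $V_1$. Lemma 5(ii) completes the proof. □

### D.2 Random corpora

All our constructions have the following form. Put $q=1/r$ and $N=\lceil3sq\rceil=s^{1+o(1)}$. There are $q$ sources and between $N$ and $(q+1)N$ potential *ordinary* pieces.

The multiplicities $\rho_{ij}$ are independent. In each source, at most $N$ of them are random, and the rest are fixed. Under $\mathbb P_0$, every random multiplicity has law $P$. Under $\mathbb P_j$, for $1\le j\le q$, those of source $j$ have law $P'$ instead. In each of these models, we will ensure:

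**(H)** Each source has $O(N)$ ordinary items in expectation. With probability at least $1-1/s$, at least $sq$ ordinary pieces occur.

We pad every source to a common size $A$ with copies of one additional *filler* piece. An ordinary item with clock $u$ is placed in position $\lceil uA\rceil$ of its source. Choose $A$ so large that, in every model, a collision of positions has probability at most $1/s$. If a collision occurs, discard any items in excess of $A$ per source and draw fresh uniform orders. Given the corpus, the orders are then independent and uniform, as required.

The budget is $rqA=A$. If a process reads $n_j$ items of source $j$, its *final plan* is $x=(n_j/A)_j$, and $\sum_jx_j\le1$. In the absence of collisions, it has read exactly the ordinary items selected by $x$.

For a fixed plan $x$, let $H(x)$ be the expected utility of the ordinary items that it selects. This expectation is over both multiplicities and clocks, in the model under consideration.

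**Lemma 6 (Limits of adaptivity).** *Assume (H). Fix a process, and let $x$ be its final plan.*

*(i) In each model, $\mathbf E\,U\le\mathbf E\,H(x)+s^{-1/3}N$. This also holds for the informed reader and its final plan. If the process guarantees a ratio $Q$ on all admissible corpora, then for every source $l$,*

$$Q\,H(\mathbf e_l)\le\mathbf E\,H(x)+2s^{-1/3}N.\tag{7}$$

*(ii) Suppose that $N\chi^2(P'^t\|P^t)\to0$. Let $E\subseteq\{x_j\le t\}$ be an event determined by $x$. Then $\mathbb P_j(E)\ge\mathbb P_0(E)-o(1)$, uniformly in $j$, $E$ and the process.*

*Proof.* (i) Ordinary pieces are independent. By Lemma 4, with probability at least $1-s^{-2}$, the utility of every grid plan exceeds its value under $H$ by at most $O(q\sigma N)$. By (H), rounding a plan up raises $H$ by $O(qN/s)$. The filler contributes at most $\varphi(K)$. Utilities are always $O(qN)$, so the exceptional events contribute $O(qN/s)$. Since $q\sigma=s^{-1/2+o(1)}$, the first claim follows for any rule of choosing $x$.

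The informed reader can read all of source $l$. The corpus is admissible and free of collisions with probability at least $1-2/s$. Hence $\mathbf E\,U\ge Q\,H(\mathbf e_l)-O(qN/s)$, which gives (7).

(ii) Consider the ordinary items of source $j$ with clock at most $t$. For each random multiplicity, their number has law $P^t$ under $\mathbb P_0$ and $P'^t$ under $\mathbb P_j$. Given these numbers, their clocks are independent and uniform on $[0,t]$. The total variation distance between the two laws of this collection is thus at most

$$\big((1+\chi^2(P'^t\|P^t))^N-1\big)^{1/2}=o(1).$$

Couple the two models so that, with probability $1-o(1)$, these collections agree and no collision occurs. Use the same other sources and the same randomness of the process. The two runs then agree until the process passes position $tA$ of source $j$. If $E$ occurs in the run under $\mathbb P_0$, this never happens, and the final plans coincide. □

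### D.3 Proof of Proposition 3

Let $n$ attain the minimum in $\pi_w$, and fix $\varepsilon\in(0,0.1)$. Apply Lemma 3 with $V_0=\mathrm{Poi}(n)$ and with $V_1$ the point mass at $n$.

Use $N$ ordinary pieces, each with a random multiplicity in every source. Every model has a source of type $P$, and this source contains each piece independently with probability at least $1/2$. So (H) holds.

**The hidden source is missed.** Put $t=T/(2\ln N)$. Then

$$N\chi^2(P'^t\|P^t)=O\big(N^{-1}(\ln N)^{3/2}\big)\to0 .$$

At most $1/t$ coordinates of the final plan exceed $t$. Hence some $j$ satisfies

$$\mathbb P_0(x_j>t)\le\frac1{qt}=\frac{2r\ln N}{T}\to0 ,$$

where we used $\kappa\to0$. By Lemma 6(ii),

$$\mathbb P_j(x_j\le t)\to1,\qquad\text{and so}\qquad\mathbf E_j\,x_j\to0.\tag{8}$$

**The value of a plan.** If all multiplicities were $\mathrm{Poi}(n)$, a plan $x$ would select $\mathrm{Poi}(n\sum_lx_l)$ copies of each piece. For $\sum_lx_l\le1$, the expected utility per piece would be at most $\Phi(n)$.

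Now change the law in source $l$ from $V_0$ to another law $V$. This changes the expected utility per piece by at most $w_1x_l\|V-V_0\|$. Indeed, $\rho$ copies in that source add between $0$ and $w_1\rho x_l$ to the expected utility obtained from the other sources.

Changing the sources one at a time, we find under $\mathbb P_j$ that

$$\frac{H(x)}N\le\Phi(n)+w_1\varepsilon+w_1x_j\|P'-V_0\|,\qquad \frac{H(\mathbf e_j)}N\ge\varphi(n)-w_1\varepsilon .$$

By (7) and (8),

$$Q\le\frac{\Phi(n)+w_1\varepsilon}{\varphi(n)-w_1\varepsilon}+o(1).$$

Let $\varepsilon\to0$. □

### D.4 Proof of Proposition 4

Fix a small $\varepsilon>0$. We will choose $T$ with $1\le T=O(\ln\ln s)$. Put

$$h=-z^{K-1}(1-z)^4,\qquad\delta=hS_T,\qquad c=\frac1{C_h(1+T)^2},$$

$$P=\frac{G+c\delta^-}{D},\qquad P'=\frac{G+c\delta^+}{D},\qquad D=1+c\sum_n\delta_n^-\in[1,2].$$

By Lemma 5(i), these are distributions with means at most 2. Also $P\ge G/2$.

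We have $\delta_n=0$ for $n<K-1$, $\delta_{K-1}=-e^{-T/2}$, and $\sum_n\delta_n=0$. Since $\varphi$ is constant from $K$ on,

$$\Delta:=\mathbf E_{P'}\varphi-\mathbf E_P\varphi=\frac{c\,w_K}{D}\,e^{-T/2}.\tag{9}$$

Set $t=T/((1+\varepsilon)\ln s)$. Lemma 5(ii) gives $N\chi^2(P'^t\|P^t)\le s^{-\varepsilon+o(1)}\to0$.

The corpus has $N$ *common* pieces, each with exactly $K$ copies in every source. In addition, each source has $\lfloor\varepsilon N\rfloor$ *private* pieces with random multiplicities. Condition (H) holds. Write $\mu=\lfloor\varepsilon N\rfloor/N$ and $\psi=\mathbf E_P\varphi$.

**Spreading the budget loses common pieces.** Let $\sum_lx_l\le1$. Call the first index $j^*$ with the largest coordinate the *leader*, and put $y=1-x_{j^*}$. The other coordinates sum to at most $y$.

The selected count $Y$ of a common piece is a sum of $K$ independent copies of $W=\sum_l\mathrm{Bernoulli}(x_l)$. We have

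$$\Pr(W=0)\ge y(1-y),\qquad\Pr(W=1)\ge(1-y)^2,\qquad\Pr(W\le1)\ge\tfrac12 .$$

If $y\ge1/2$, then all $x_l\le1/2$, and $\Pr(W=0)\ge4^{-\sum_lx_l}\ge1/4$. Thus $\Pr(W=0)\ge y/4$ in every case.

Let $d(x)=\varphi(K)-\mathbf E\,\varphi(Y)$. Since $d(x)\ge w_K\Pr(Y<K)$, we obtain

$$d(x)\ge w_K\max\big\{2^{-K-1}y,\ Ky(1-y)^{2K-1}\big\}.\tag{10}$$

The private pieces outside the leader contribute at most $2w_1\mu yN$ to $H(x)$. By (10), this is at most $C_3\varepsilon\,d(x)N$, where $C_3$ depends only on the weights. Take $\varepsilon<1/C_3$. In every model,

$$\frac{H(x)}N\le\varphi(K)+\mu\psi+\mu\Delta\,\mathbf 1\{j^*\text{ has type }P'\}-(1-C_3\varepsilon)\,d(x).$$

Under $\mathbb P_0$, we have $H(\mathbf e_1)/N=\varphi(K)+\mu\psi$. Under $\mathbb P_j$, we have $H(\mathbf e_j)/N=\varphi(K)+\mu\psi+\mu\Delta$. Both values are at most $(1+\varepsilon)\varphi(K)$. Applying (7) in all models gives

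$$(1-Q)(1+\varepsilon)\varphi(K)+2s^{-1/3}\ \ge\ \max\Big\{(1-C_3\varepsilon)\,\mathbf E_0\,d(x),\ \ \mu\Delta\max_j\mathbb P_j(j^*\ne j)\Big\}.\tag{11}$$

**Two cases.** Let $E_j=\{x_j\le t,\ j^*\ne j\}$.

*Case 1: some $j$ has $\mathbb P_0(E_j)\ge\varepsilon^2$.* By Lemma 6(ii), the right side of (11) is at least $\mu\Delta\varepsilon^2/2$.

*Case 2: no such $j$ exists.* Under $\mathbb P_0$, the expected number of events $E_j$ that occur is at most $\varepsilon^2q\le2\varepsilon^2(q-1)$. By Markov's inequality, with probability at least $1-2\varepsilon$, at most $\varepsilon(q-1)$ of them occur. On this event,

$$y\ge y_0:=(1-\varepsilon)(q-1)t=\frac{1-\varepsilon}{1+\varepsilon}\,(1-r)\,\frac T\kappa .$$

**Bounded $\kappa$.** Take $T=1$. Then $\Delta$ and $y_0$ are bounded away from zero. By (10), so is the right side of (11) in both cases. This proves Theorem 1(b).

**Diverging $\kappa$.** Take $T=2(1-\varepsilon)\ln\kappa$. By (9), $\Delta=\kappa^{-1+\varepsilon-o(1)}$. So in Case 1, the right side of (11) has larger order than $\ln\kappa/\kappa$.

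In Case 2, we have $y_0\to0$. For all $y\ge y_0$, inequality (10) gives

$$d(x)\ge(1-o(1))Kw_Ky_0 .$$

To see this, use the second term of (10) for $y\le\sqrt{y_0}$ and the first term otherwise.

The term $s^{-1/3}$ in (11) is negligible because $\kappa\le\ln s$. In both cases, therefore,

$$1-Q\ge\big(2-O(\varepsilon)-o(1)\big)\,\frac{Kw_K}{\varphi(K)}\,(1-r)\frac{\ln\kappa}\kappa .$$

Let $\varepsilon\to0$. □

## E Details Section 6 (k-recall)

*Proof (Theorem 2).* For $\kappa\to\infty$, the claim follows from Proposition 1 and $\mathrm{OPT}_1\le4k\,\mathrm{OPT}$.

Let $\kappa\to0$. Fix a process and $\varepsilon<1/(8k)$. Apply Lemma 3 with

$$V_0(z)=z,\qquad V_1(z)=1-\frac1k+\frac{z^k}k ,$$

which both have mean 1. In the construction of Section D.2, give each source its own $N$ pieces with random multiplicities. Condition (H) holds. The argument leading to (8) applies unchanged and provides an index $j$. We work under $\mathbb P_j$.

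A piece with multiplicity $\rho$ in source $l$ is selected at least $k$ times with probability at most $\rho x_l\mathbf 1\{\rho\ge2\}$. Since $\|P-V_0\|\le\varepsilon$, and $P'$ has mean at most 2, we get $H(x)\le(\varepsilon+2x_j)N$ for feasible plans. Lemma 6(i) and (8) give $\mathbf E_jU\le2\varepsilon N$.

Both $P$ and $P'$ have mean at most $1+\varepsilon$. Applying Lemma 6(i) to the informed reader for unique recall gives $\mathbf E_j\mathrm{OPT}_1\le(1+\varepsilon+o(1))N$.

By Markov's inequality and the law of large numbers, the random corpus has the following properties:

- With probability at least $0.6$, it has $\mathrm{OPT}_1\le3N$.
- With probability at least $0.9$, the process has expected utility at most $20\varepsilon N$ on it.
- With probability $1-o(1)$, it is admissible, and source $j$ has at least $3N/(4k)$ pieces of multiplicity at least $k$.

Some corpus has all three properties. It satisfies $\mathrm{OPT}\ge3N/(4k)\ge\mathrm{OPT}_1/(4k)$, and the ratio of the process on it is at most $27k\varepsilon$. Let $\varepsilon\to0$. □
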